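\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Hardness Proof for Stability Under Valuation Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable partition of an additively separable hedonic game can become unstable when one valuation changes. Frank, Novakovi\'c, and Romen (2026) proved that it is NP-complete to decide whether a given number of moves suffices to restore stability, even with valuations in $\{-\beta,0,\alpha\}$. Their theorem covers individual and contractual individual stability for all positive $\alpha$ and $\beta$, and Nash and contractual Nash stability for $\alpha\le\beta$, in both the symmetric and the non-symmetric setting. We give a shorter proof of the full theorem. All agents but one are subsets of a ground set, and two subsets dislike each other exactly when they intersect. The old and the new partition both describe exact covers, so a single check shows that both are stable. The reduction needs no padding agents, and its converse inspects only one coalition. With other weights, it also proves their hardness theorem for contractual Nash stability in games without zero valuations.
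\end{abstract}

\section{Introduction}

Agents who work in teams revise their opinions of each other, and a division into teams that everybody accepted may cease to be stable. Since reassigning agents is costly, one would like to repair the division with few moves. \citet{FNR26} formalize this task in additively separable hedonic games (ASHGs), where the utility of an agent is the sum of her valuations for her teammates. They consider Nash stability (NS), individual stability (IS), contractual Nash stability (CNS), and contractual individual stability (CIS). Their main theorem says that the repair problem is NP-complete for all four notions, even if the update concerns a single pair of agents and only three valuation values occur.

This paper gives a simpler proof, based on the following picture. A central agent likes certain subsets of a ground set $E$, and subsets that intersect dislike each other. She obtains a stable partition by gathering subsets that cover $E$ exactly. At the start, she uses the trivial exact cover $\{E\}$. The update makes her indifferent to $E$, and now she has to find another cover, at the price of one move per subset.

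\section{Our Contribution}

We prove Theorem~1 of \citet{FNR26} with its original hypotheses; it is Theorem~\ref{thm:main} below. The only external result we use is the NP-completeness of Exact Cover by 3-Sets. The original proof, which is the only one we are aware of, reduces from Set Cover. Ours is simpler in three ways.

\begin{itemize}
\item \emph{The construction.} The original game has element agents, set agents, two special agents, and a block of padding agents that outnumbers all the others. Our game has one special agent and one type of ordinary agent.

\item \emph{The stability check.} The original proof treats the old and the new partition separately, with four and five cases, and returns to both when $\alpha>\beta$. Our two partitions have the same form. We check this form once, with two cases.

\item \emph{The converse.} The original proof builds a cover from the agents that move along a shortest sequence of changes, and uses the padding to hold one coalition in place. Here, the cover is the final coalition of the central agent, and it is irrelevant who moved.
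\end{itemize}

In Section~\ref{sec:strict}, we change the weights and obtain NP-completeness for CNS in strict ASHGs. This is Theorem~3 of \citet{FNR26}, for which they give a separate reduction. We do not revisit their other results, including the logarithmic inapproximability that they derive from Set Cover.

\section{Related Work}

Hedonic games go back to \citet{DG80}, and ASHGs to \citet{BJ02}, who showed that symmetric ASHGs always have an NS partition. Hence, the difficulty of the symmetric repair problem comes from the bound on the distance. \citet{BBK23} prove hardness of a related problem, in which a stable partition must be reached by a bounded number of deviations. In the repair problem, the moves are arbitrary, but the initial partition must be stable before the update.

The closest work is that of \citet{FNR26}, and we keep three ideas from their reduction. All positive valuations involve one agent, a set in her coalition keeps its elements out, and the update expels an agent who was keeping everybody out. Making intersecting sets enemies is also a known device. It is used by \citet{CCRS23}, and by \citet{FNR26} in their reductions for NS in strict games. What we add is to treat the elements, the sets, and the expelled agent alike, as subsets governed by one rule, and to bound the distance by counting coalitions.

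\section{Model}

\subsection{Hedonic Games}

An \emph{ASHG} consists of a set $N$ of $n$ agents and valuations $v_i(j)\in\mathbb{Q}$ for all distinct $i,j\in N$. Given a partition $\pi$ of $N$ into \emph{coalitions}, we write $\pi(i)$ for the coalition of agent $i$. Her \emph{utility} is $\sum_{j\in\pi(i)\setminus\{i\}}v_i(j)$. She is \emph{alone} if $\pi(i)=\{i\}$, and then her utility is $0$. We say that $i$ \emph{likes} $j$ if $v_i(j)>0$ and \emph{dislikes} $j$ if $v_i(j)<0$. The game is \emph{strict} if no valuation is $0$. It is \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i\neq j$, and we then denote this value by $v(i,j)$.

\subsection{Stability}

In a \emph{move}, one agent leaves her coalition and either joins another coalition or becomes alone. A move is
\begin{itemize}
\item an \emph{NS deviation} if it strictly increases her utility,
\item an \emph{IS deviation} if it is an NS deviation and nobody she joins dislikes her,
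\item a \emph{CNS deviation} if it is an NS deviation and nobody she leaves likes her,
\item a \emph{CIS deviation} if it is both an IS and a CNS deviation.
\end{itemize}
A partition is $X$ if it admits no $X$ deviation. Thus, NS implies IS and CNS, and each of the four notions implies CIS.

\subsection{Problem Statement}

The \emph{distance} $d(\pi,\pi')$ is the least number of moves that turn $\pi$ into $\pi'$. For $X\in\{\text{NS},\text{IS},\text{CNS},\text{CIS}\}$, we study the decision version of the following problem of \citet{FNR26}.

\begin{quote}
\textsc{X-1-1-Altered}\\
\textbf{Input:} An ASHG $G$, an $X$ partition $\pi$ of $G$, an ASHG $G'$ obtained from $G$ by updating one valuation $v_i(j)$, and a number $k\in\mathbb{N}$.\\
\textbf{Question:} Does $G'$ have an $X$ partition $\pi'$ with $d(\pi,\pi')\le k$?
\end{quote}

In \textsc{X-1-1-Sym-Altered}, both games are symmetric and one value $v(i,j)$ is updated. A restriction on the valuations always applies to both $G$ and $G'$.

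\section{Results}

We reduce from Exact Cover by 3-Sets (X3C). An instance consists of a set $E$ with $|E|=3k$ and a family $\cF$ of three-element subsets of $E$. The question is whether $\cF$ contains an \emph{exact cover}, that is, a subfamily that partitions $E$. This problem is NP-complete \citep[problem SP2]{GJ79}. We begin with two observations about distances.

\begin{lemma}\label{lem:np}
For all four stability notions, \textsc{X-1-1-Altered} and \textsc{X-1-1-Sym-Altered} are in NP.
\end{lemma}

\begin{proof}
Every partition is within $n$ moves of the one in which all agents are alone. Hence, a sequence of at most $\min\{k,2n\}$ moves serves as a certificate. We test the stability of its final partition by trying the at most $n^2$ possible moves.
\end{proof}

\begin{lemma}\label{lem:distance}
If the members of a coalition $C\in\pi'$ lie in pairwise different coalitions of $\pi$, then $d(\pi,\pi')\ge|C|-1$.
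\end{lemma}

\begin{proof}
The number of coalitions that meet $C$ has to fall from $|C|$ to $1$, and a move lowers it by at most one.
\end{proof}

\begin{theorem}[\citealp{FNR26}]\label{thm:main}
Let $\alpha,\beta\colon\mathbb{N}\to\mathbb{Q}_{>0}$ be computable in polynomial time. In ASHGs with valuations in $\{-\beta(n),0,\alpha(n)\}$, both \textsc{X-1-1-Altered} and \textsc{X-1-1-Sym-Altered} are NP-complete
\begin{itemize}
\item for $X\in\{\mathrm{IS},\mathrm{CIS}\}$, and
\item for $X\in\{\mathrm{NS},\mathrm{CNS}\}$, provided that $\alpha(n)\le\beta(n)$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:np}, it remains to prove hardness. Let $(E,\cF)$ be an X3C instance with $|E|=3k$. We may assume that $k\ge2$.

\medskip\noindent\textbf{Construction.}
There is a central agent $z$. All other agents are nonempty subsets of $E$, called \emph{set agents}: the triples in $\cF$, the sets $\{e\}$ for $e\in E$, and $E$ itself. Write $\alpha=\alpha(n)$ and $\beta=\beta(n)$, where $n=|\cF|+|E|+2$. The game $G$ has the valuations
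\[
v(z,A)=\alpha
\qquad\text{and}\qquad
v(A,B)=
\begin{cases}
-\beta & \text{if } A\cap B\neq\emptyset,\\
0 & \text{otherwise,}
\end{cases}
\]
for all distinct set agents $A$ and $B$. The update sets $v(z,E)$ to $0$, which gives $G'$. For \textsc{X-1-1-Altered}, we let $v_E(z)=0$ already in $G$, so that only $v_z(E)$ is updated. The game $G'$ is the same for both problems.

For a family $\cP$ of set agents that partitions $E$, let $\pi_{\cP}$ be the partition in which $\cP\cup\{z\}$ is a coalition and all other agents are alone. The initial partition is $\pi=\pi_{\{E\}}$, in which only $z$ and the agent $E$ are together. The distance bound is $k$. This instance can be built in polynomial time.

\medskip\noindent\textbf{Stability.}
We claim that, in any of these games, $\pi_{\cP}$ is $X$ whenever $z$ likes all members of $\cP$.
\begin{itemize}
\item Agent $z$ has utility at least $\alpha$. Everybody outside her coalition is alone, so a move gives her at most $\alpha$.
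\item A set agent $A$ has utility at least $0$, as the members of $\cP$ are disjoint. She likes no other set agent, so she can gain only if $A\notin\cP$ and she joins $z$. But $A$ intersects some $B\in\cP$. Thus $B$ dislikes her, and her new utility would be at most $\alpha-\beta$.
\end{itemize}
Hence, $\pi_{\cP}$ is IS, and it is NS if $\alpha\le\beta$. This proves the claim. In particular, $\pi$ is $X$ in $G$, so the instance is valid.

\medskip\noindent\textbf{From a cover to a partition.}
Let $\cP\subseteq\cF$ be an exact cover. By the claim, $\pi_{\cP}$ is $X$ in $G'$. It is reached from $\pi$ in $k$ moves: $z$ joins one member of $\cP$, and the other $k-1$ members follow.

\medskip\noindent\textbf{From a partition to a cover.}
Let $\pi'$ be $X$ in $G'$ with $d(\pi,\pi')\le k$. Then $\pi'$ is CIS. We show in three steps that $\cP=\pi'(z)\setminus\{z\}$ is an exact cover contained in $\cF$.
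\begin{enumerate}
\item \emph{$E\notin\cP$.} Nobody likes $E$ in $G'$, and $E$ likes nobody. If $\cP$ contains $E$ and another set agent, then $E$ has negative utility, and becoming alone is a CIS deviation. If $\cP=\{E\}$, then $z$ has utility $0$, and joining any other coalition is a CIS deviation.

\item \emph{$\cP$ covers $E$.} Suppose that $e\in E$ lies in no member of $\cP$. Then the agent $\{e\}$ is not with $z$, so her utility is at most $0$ and nobody in her coalition likes her. Joining $\cP\cup\{z\}$ gives her utility $\alpha$, and nobody there dislikes her. This is a CIS deviation.

\item \emph{$|\cP|\le k$.} By Step~1, the members of $\cP\cup\{z\}$ lie in pairwise different coalitions of $\pi$. Lemma~\ref{lem:distance} gives $|\cP|\le d(\pi,\pi')\le k$.
\end{enumerate}
So $\cP$ covers $3k$ elements with at most $k$ sets, each of size at most three. These sets must be pairwise disjoint triples, and therefore $\cP\subseteq\cF$ is an exact cover.
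\end{proof}

\section{Strict ASHGs}\label{sec:strict}

A CNS deviation does not need the consent of the agents who are joined. For this notion, we can therefore replace indifference by mild dislike.

\begin{theorem}[\citealp{FNR26}]\label{thm:strict}
In strict ASHGs, both \textsc{CNS-1-1-Altered} and \textsc{CNS-1-1-Sym-Altered} are NP-complete.
\end{theorem}

\begin{proof}
Membership in NP is Lemma~\ref{lem:np}. Take the construction above with $\alpha=\beta=n$, and replace every valuation $0$ in $G$ and $G'$ by $-1$.

If $z$ likes all members of $\cP$, then $\pi_{\cP}$ is CNS. Indeed, $z$ cannot gain, as before, and she prevents the members of $\cP$ from leaving. Every other agent has utility $0$, and would get at most $n-n=0$ with $z$ and at most $0$ elsewhere. Hence, the instance is valid, and an exact cover gives a CNS partition of $G'$ within distance $k$.

Conversely, let $\pi'$ be CNS in $G'$ with $d(\pi,\pi')\le k$, and let $\cP=\pi'(z)\setminus\{z\}$. All valuations involving the agent $E$ are negative in $G'$, so she is alone and $E\notin\cP$. If an element $e$ were not covered by $\cP$, then the agent $\{e\}$ would have utility at most $0$, nobody in her coalition would like her, and joining $z$ would give her $n-|\cP|>0$. Thus $\cP$ covers $E$. Step~3 and the final count are unchanged.
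\end{proof}

\section{Conclusion}

We derived two hardness theorems of \citet{FNR26} from one construction, in which restoring stability amounts to replacing the trivial exact cover by a nontrivial one. As in their work, the result for NS and CNS with valuations in $\{-\beta,0,\alpha\}$ assumes $\alpha\le\beta$. Our proof uses this assumption once, to ensure that a single intersecting set cancels the attraction of the central agent. It would be interesting to see whether an equally short reduction works without it.

\end{document}
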